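\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\newenvironment{proof}{\par\medskip\noindent{\bf Proof}\ \ }{\hfill$\Box$\par\medskip}
\newenvironment{restated}[1]{\par\medskip\noindent{\bf #1}\ \ \em}{\par}

\newcommand{\alg}{\mathcal{A}}
\newcommand{\modu}{\mathcal{M}}
\newcommand{\hil}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof of the Generalization Bound for Learning in RKHM}
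\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Supervised learning in reproducing kernel Hilbert $C^*$-module (RKHM) was introduced by Hashimoto, Ikeda, and Kadri, who bounded its generalization error for $p\times p$ matrix outputs through a $C^*$-algebra-valued Rademacher complexity. In this paper, we give a direct proof. We write the elements of the module as operators of rank at most $p$, expand the squared loss, and apply the inequalities of Cauchy--Schwarz and McDiarmid. No symmetrization, contraction inequality, or operator order is needed. The resulting bound is uniform over the hypothesis class, is linear in $p$, and has a smaller complexity term. The confidence term of the original statement is too small for some values of the parameters. We correct it, and we recover the original inequality, with its constants, for every kernel and choice of parameters for which it is true.
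\end{abstract}

\section{INTRODUCTION}
Generalization bounds for kernel machines are commonly derived from Rademacher complexity \citep{bartlett02,mohri18}. One symmetrizes the empirical process, removes the loss by a contraction inequality, and estimates what remains by the reproducing property. For vector-valued outputs, the second step is supplied by \citet{maurer16}. For the squared loss there is a second tradition, which compares empirical covariance operators with their expectations \citep{caponnetto07,luise19,tabaghi19,kostic22,bach24}.

In a reproducing kernel Hilbert $C^*$-module (RKHM), both the functions and their inner products take values in a $C^*$-algebra \citep{hashimoto21}. The main statistical result of \citet[Proposition 4.4]{hashimoto23a} is a generalization bound for a ball of an RKHM over the $p\times p$ matrices. Their proof carries the Rademacher method over to matrix-valued functions. The later RKHM bounds that we know of also go through Rademacher complexity \citep{hashimoto23b,hashimoto26}.

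In this paper, we show that the second tradition gives a much shorter route. We obtain the following:
\begin{itemize}
\item A proof of the generalization bound that takes less than a page, lemmas included. Beyond elementary Hilbert space facts, it quotes only McDiarmid's inequality.
\item The linear dependence on $p$ that the original statement asserts, with a complexity term smaller by a factor of at least $2\sqrt2$. The original lemmas, when combined, give $p^{3/2}$.
\item A corrected confidence term, and a necessary and sufficient condition for the original one to be valid.
\end{itemize}

Some correction is unavoidable, because the bound as printed has counterexamples (Example~\ref{ex:counter}). Our bound holds for all values of the parameters and implies the printed one whenever that is true (Proposition~\ref{prop:original}). Expanding the square is a classical device, and we claim no credit for it. What makes it work here is that the module norm is an operator norm, so that every operator in the expansion can be measured in the Hilbert--Schmidt norm at the cost of a single factor $\sqrt p$.

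Section~\ref{sec:prelim} collects the background. Section~\ref{sec:bound} states the results, Section~\ref{sec:existing} compares the argument with earlier ones, and Section~\ref{sec:conclusion} concludes. Complete proofs are given in Appendix~\ref{ap:proofs}.

\section{PRELIMINARIES}\label{sec:prelim}
\subsection{Reproducing Kernel Hilbert $C^*$-Module}
Throughout, $\alg=\mathbb{C}^{p\times p}$, and the norm $\|\cdot\|$ of a matrix or an operator is the operator norm. Inner products are linear in the second variable. Let $k:\cX\times\cX\to\alg$ be a positive definite kernel, that is, every block matrix $[k(x_i,x_j)]_{i,j}$ is Hermitian positive semi-definite. Put $\phi(x)=k(\cdot,x)$. The finite sums $\sum_i\phi(x_i)c_i$ with $c_i\in\alg$ carry an $\alg$-valued inner product, which is additive in each variable and satisfies
\[
\ip{\phi(x),\phi(x')}_k=k(x,x'),\qquad \ip{ua,vb}_k=a^*\ip{u,v}_k\,b\quad(a,b\in\alg).
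\]
Their completion in the norm $\|u\|_k=\|\ip{u,u}_k\|^{1/2}$ is the RKHM $\modu_k$. An element $f\in\modu_k$ is a function on $\cX$ through the reproducing property $f(x)=\ip{\phi(x),f}_k$.

\subsection{Hilbert--Schmidt Norm and Bounded Differences}
The Hilbert--Schmidt operators between two Hilbert spaces form a Hilbert space with the inner product $\ip{S,T}_{\HS}=\tr(S^*T)$. Since $\|T\|_{\HS}^2$ is the sum of the squared singular values of $T$,
\begin{equation}\label{eq:rank}
\|T\|_{\HS}\le\sqrt p\,\|T\|\qquad\text{if }\operatorname{rank}T\le p.
\end{equation}
We use the bounded differences inequality in the following form.
\begin{lemma}[\citealp{mcdiarmid89}]\label{lem:mcdiarmid}
Let $\Phi$ be a real measurable function of $n$ independent random variables. Suppose that changing any one argument changes $\Phi$ by at most $c/n$. Then, for $\delta\in(0,1)$, we have $\Phi\le\Ex[\Phi]+c\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.
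\end{lemma}

\section{SUPERVISED LEARNING IN RKHM}\label{sec:bound}
We recall the setting and the original statement, present our bound, and then determine when the original constants are valid.

\subsection{Problem Setting}
Let $B,D,E>0$, and suppose that $\|k(x,x)\|\le D$ on $\cX$. The hypotheses and the outputs range over
\[
\cF=\{f\in\modu_k\mid \|f\|_k\le B,\ f(\cX)\subseteq\mathbb{R}^{p\times p}\},\qquad
\cY=\{y\in\mathbb{R}^{p\times p}\mid\|y\|\le E\}.
\]
On $\cZ=\cX\times\cY$, the matrix-valued loss of $f$ and its trace are
\[
g_f(x,y)=(f(x)-y)^*(f(x)-y),\qquad \ell_f(x,y)=\tr g_f(x,y)=\|f(x)-y\|_{\HS}^2.
\]
Let $z,z_1,\ldots,z_n$ be i.i.d.\ $\cZ$-valued random variables with an arbitrary distribution. The usual measurability conventions are spelled out in Appendix~\ref{ap:meas}. For a bounded map $h$ from $\cZ$ to a Hilbert space, we write
\[
\Delta h=\Ex[h(z)]-\frac1n\sum_{i=1}^nh(z_i).
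\]
The generalization error is $\tr(\Delta g_f)=\Delta\ell_f$. With $L=2\sqrt2(B\sqrt D+E)$, Proposition 4.4 of \citet{hashimoto23a} asserts that for $f\in\cF$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:original}
\tr(\Delta g_f)\le\frac{2LB\sqrt D\,p}{\sqrt n}+3\sqrt{2D}\,p\sqrt{\frac{\log(2/\delta)}{n}}.
\end{equation}
For a fixed $f$, a bound of this order follows from Hoeffding's inequality alone. We address the stronger reading, in which one event serves all $f\in\cF$, as is required when $f$ is learned from the samples.

\subsection{Generalization Bound}
The confidence term is governed by the oscillation of the loss,
\[
\omega=\sup_{f\in\cF}\ \sup_{s,t\in\cZ}\big(\ell_f(s)-\ell_f(t)\big).
\]
\begin{proposition}\label{prop:main}
We have $\omega\le p(B\sqrt D+E)^2$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\in\cF$ satisfy
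\begin{equation}\label{eq:main}
\tr(\Delta g_f)\le\frac{(B\sqrt D+2E)B\sqrt D\,p}{\sqrt n}+\omega\sqrt{\frac{\log(1/\delta)}{2n}}.
\end{equation}
\end{proposition}
The proof rests on two standard facts, which we also prove. The first turns elements of the module into operators on $\mathbb{C}^p$. It is a concrete form of the interior tensor product (\citealp[Chapter 4]{lance95}; \citealp[Section 4]{hashimoto21}).
\begin{lemma}\label{lem:operators}
There are a Hilbert space $\hil$ and linear operators $T_u:\mathbb{C}^p\to\hil$, $u\in\modu_k$, such that $T_u^*T_v=\ip{u,v}_k$. In particular, $\|T_u\|=\|u\|_k$.
\end{lemma}
With $W=T_f$ and $V_x=T_{\phi(x)}$, the loss is $\|V_x^*W-y\|_{\HS}^2$. When we expand this square, $f$ meets the data only through inner products with $V_xV_x^*$ and $V_xy$. The second fact controls the sample means of these two operators, which do not depend on $f$.
\begin{lemma}\label{lem:variance}
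If $h$ maps $\cZ$ to a Hilbert space and $\|h\|\le c$ everywhere, then $\Ex\|\Delta h\|\le c/\sqrt n$.
\end{lemma}
\begin{remark}
The proof never uses that $f(x)$ and $y$ are real. Proposition~\ref{prop:main} therefore also holds for complex outputs and the whole ball of radius $B$ in $\modu_k$.
\end{remark}

\subsection{The Original Constants}
The last term of \eqref{eq:original} tends to $0$ with $D$, whereas the fluctuations of the outputs do not depend on $D$. This leads to a counterexample, even for a fixed $f$.
\begin{example}\label{ex:counter}
Let $p=n=B=E=1$ and $\delta=1/4$. Let $\cX$ be a single point, $k=D=10^{-4}$, and $f=0$, and let $y$ be uniform on $\{0,1\}$. The left-hand side of \eqref{eq:original} equals $1/2$ with probability $1/2$. The right-hand side is $0.0404\sqrt2+0.03\sqrt{2\log8}<0.12$.
\end{example}
The step responsible is the estimate $\|g_f(s)-g_f(t)\|\le2\sqrt D$ in the proof of Lemma 4.6 of \citet{hashimoto23a}, which does not follow from the hypotheses. Whenever that estimate holds, we have $\omega\le2\sqrt D\,p$. Our bound gives \eqref{eq:original} in a larger range, and this range cannot be extended.
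\begin{proposition}\label{prop:original}
Fix $k$, $B$, $D$, and $E$.
\begin{enumerate}
\item If $\omega\le6\sqrt D\,p$, then for every distribution of $z$, every $n$, and every $\delta\in(0,1)$, with probability at least $1-\delta$, inequality \eqref{eq:original} holds for all $f\in\cF$.
\item If $\omega>6\sqrt D\,p$, then for some distribution of $z$, some $n$ and $\delta$, and some fixed $f\in\cF$, inequality \eqref{eq:original} fails with probability greater than $\delta$.
\end{enumerate}
\end{proposition}
For instance, the first case applies to every kernel when $(B\sqrt D+E)^2\le6\sqrt D$. The second case plays no part in proving the bound. It shows that no valid instance of the original statement has been lost.

\section{CONNECTION WITH EXISTING PROOFS}\label{sec:existing}
\subsection{Connection with Rademacher Complexity}
\citet{hashimoto23a} define a Rademacher complexity by means of suprema in the order of $\alg$. They estimate it using an operator Jensen inequality and the Cauchy--Schwarz inequality for modules (their Proposition 4.2 and Lemma 4.3). Three lemmas relate the trace to the order, to suprema, and to absolute values. The loss is removed by the vector-contraction inequality of \citet{maurer16} (their Lemma 4.5). Finally, symmetrization and two applications of McDiarmid's inequality lead back to the generalization error (their Lemma 4.6). Of these steps, we retain one application of McDiarmid's inequality. Lemmas~\ref{lem:operators} and \ref{lem:variance} and the expansion of a square replace the rest.

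The shorter route also gives more. Their Proposition 4.2 contains the factor $(\Ex\|\sigma\|^2)^{1/2}$, and their Lemma 4.5 takes $\sigma$ to be a $p\times p$ matrix of signs. Each column of $\sigma$ has length $\sqrt p$, so these results yield the first term of \eqref{eq:original} multiplied by at least $\sqrt p$.

\citet[Theorem 4.1]{hashimoto23b} later treated the operator norm of the risk, with a confidence term that already has the scale $(B\sqrt D+E)^2$. They let the loss act on a fixed unit vector, which avoids matrix-valued suprema, and then use symmetrization and vector contraction. Summing that argument over a basis bounds the trace, again with a factor $p^{3/2}$.

\subsection{Connection with Least-Squares Regression}
Our proof is modeled on the textbook treatment of scalar linear regression, in which the square is expanded and the resulting empirical moments are estimated separately \citep[Section 4.4]{bach24}. The same expansion is known for operators acting on vector-valued data. \citet{tabaghi19} combine it with symmetrization and H\"older's inequality for Schatten norms. \citet[Section 5]{kostic22} combine it with concentration inequalities in the operator norm, as do \citet{luise19}. Pairing a low-rank operator with a covariance operator in the Hilbert--Schmidt inner product is familiar from principal component analysis \citep[see][Section 4.3]{maurer21}.

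In an RKHM, a single input contributes an operator $V_xV_x^*$ whose rank can be $p$ rather than one. We absorb this through the estimate $\|WW^*\|_{\HS}\le\sqrt p\,B^2$, which uses the module norm. The estimate is lost if we reduce the problem to vector-valued regression, either column by column or by flattening the matrices. The following example shows that the uniform bound itself is then lost.
\begin{example}
Let $\cX$ be the set of diagonal $p\times p$ matrices with entries in $\{0,1\}$. Let $k(x,x')=xx'$, $B=D=E=1$, and $y=0$, and let $x$ be uniform on $\cX$. If $p\ge2^n$, then with probability $1-(1-2^{-n})^p\ge1-1/\mathrm{e}$ there is an index $j$ such that the $j$th diagonal entry vanishes in all $n$ samples. Let $a$ have ones in row $j$ and zeros elsewhere, and put $f=\phi(I)a$, so that $f(x)=xa$. All diagonal entries of $\ip{f,f}_k=a^*a$ equal $1$. Thus $f$ is admissible if we only bound the norm of each column by $B$, or $\tr\ip{f,f}_k$ by $pB^2$. However, $\ell_f(x,0)=p\,x_{jj}$, so $\Delta\ell_f=p/2$, which is not $O(p/\sqrt n)$.
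\end{example}

\section{CONCLUSION}\label{sec:conclusion}
We derived the generalization bound for RKHMs over matrices from an expansion of the loss, a variance computation, and McDiarmid's inequality. The argument establishes the linear dependence on the matrix size and reduces the complexity term. It also provides a confidence term that is valid for all parameters and implies the original inequality wherever that inequality holds.

\clearpage
\appendix
\section*{APPENDIX}

\section{Measurability}\label{ap:meas}
\citet{hashimoto23a} leave measurability implicit. We follow the usual convention that $\modu_k$ is separable and consists of measurable functions, and that $\Delta$ is applied to measurable maps into separable Hilbert spaces. Since $\Delta\ell_f$ is continuous in $f$, its supremum can be taken over a countable dense subset of $\cF$ and is a random variable. The map $x\mapsto V_x$ used below is measurable, because its coordinates are linear combinations of entries of $u(x)$ with $u\in\modu_k$.

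Separability serves only this purpose. For an arbitrary $\modu_k$, the results hold uniformly over any countable family of measurable $f\in\cF$, and in particular for each single $f$. To see this, replace $\hil$ by the closed span of the ranges of the corresponding $T_f$, and compose $V_x$ with the orthogonal projection onto this separable space. This preserves \eqref{eq:factor}, and the proof is otherwise unchanged.

\section{Proofs}\label{ap:proofs}

\begin{restated}{Lemma~\ref{lem:operators}}
There are a Hilbert space $\hil$ and linear operators $T_u:\mathbb{C}^p\to\hil$, $u\in\modu_k$, such that $T_u^*T_v=\ip{u,v}_k$. In particular, $\|T_u\|=\|u\|_k$.
\end{restated}
\begin{proof}
Let $\hil$ be $\modu_k$ with the inner product $\tr\ip{u,v}_k$. It is complete, since $\|u\|_k^2\le\tr\ip{u,u}_k\le p\|u\|_k^2$. Fix a unit vector $e\in\mathbb{C}^p$, and let $T_u\xi=u\,(\xi e^*)$ be the product of $u$ with the matrix $\xi e^*$. For $\xi,\eta\in\mathbb{C}^p$,
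\[
\ip{T_u\xi,T_v\eta}_{\hil}=\tr\big(e\,\xi^*\ip{u,v}_k\,\eta\,e^*\big)=\xi^*\ip{u,v}_k\,\eta.
\]
Hence $T_u^*T_v=\ip{u,v}_k$, and $\|T_u\|^2=\|T_u^*T_u\|=\|u\|_k^2$.
\end{proof}

\begin{restated}{Lemma~\ref{lem:variance}}
If $h$ maps $\cZ$ to a Hilbert space and $\|h\|\le c$ everywhere, then $\Ex\|\Delta h\|\le c/\sqrt n$.
\end{restated}
\begin{proof}
The vectors $h(z_i)-\Ex[h(z)]$ are independent and centered, so the cross terms in $\Ex\|\Delta h\|^2$ vanish. Thus $(\Ex\|\Delta h\|)^2\le\Ex\|\Delta h\|^2=\big(\Ex\|h(z)\|^2-\|\Ex[h(z)]\|^2\big)/n\le c^2/n$.
\end{proof}

\begin{restated}{Proposition~\ref{prop:main}}
We have $\omega\le p(B\sqrt D+E)^2$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\in\cF$ satisfy
\[
\tr(\Delta g_f)\le\frac{(B\sqrt D+2E)B\sqrt D\,p}{\sqrt n}+\omega\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
\end{restated}
\begin{proof}
For $f\in\cF$ and $x\in\cX$, put $W=T_f$ and $V_x=T_{\phi(x)}$. By Lemma~\ref{lem:operators},
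\begin{equation}\label{eq:factor}
f(x)=V_x^*W,\qquad\|W\|\le B,\qquad\|V_x\|\le\sqrt D.
\end{equation}
Together with \eqref{eq:rank}, this gives $0\le\ell_f\le p(B\sqrt D+E)^2$, and hence the bound on $\omega$.

Put $P(x,y)=V_xV_x^*$ and $Q(x,y)=V_xy$, and note that $\ell_0(x,y)=\|y\|_{\HS}^2$. Expanding $\|V_x^*W-y\|_{\HS}^2$ gives
\[
\ell_f=\ip{WW^*,P}_{\HS}-2\operatorname{Re}\ip{W,Q}_{\HS}+\ell_0.
\]
The four operators in this identity have rank at most $p$, so \eqref{eq:rank} and \eqref{eq:factor} yield
\[
\|WW^*\|_{\HS}\le\sqrt p\,B^2,\quad\|P\|_{\HS}\le\sqrt p\,D,\quad
\|W\|_{\HS}\le\sqrt p\,B,\quad\|Q\|_{\HS}\le\sqrt{pD}\,E.
\]
We apply the linear operation $\Delta$ to the identity and use the Cauchy--Schwarz inequality:
\[
\Phi:=\sup_{f\in\cF}\Delta\ell_f\le\sqrt p\,B^2\|\Delta P\|_{\HS}+2\sqrt p\,B\|\Delta Q\|_{\HS}+\Delta\ell_0.
\]
The last term has mean zero. Therefore, by Lemma~\ref{lem:variance},
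\[
\Ex[\Phi]\le\frac{pB^2D+2pB\sqrt D\,E}{\sqrt n}.
\]
Changing one sample changes each $\Delta\ell_f$, and hence $\Phi$, by at most $\omega/n$. Lemma~\ref{lem:mcdiarmid} with $c=\omega$ completes the proof.
\end{proof}

\begin{restated}{Proposition~\ref{prop:original}}
Fix $k$, $B$, $D$, and $E$.
\begin{enumerate}
\item If $\omega\le6\sqrt D\,p$, then for every distribution of $z$, every $n$, and every $\delta\in(0,1)$, with probability at least $1-\delta$, inequality \eqref{eq:original} holds for all $f\in\cF$.
\item If $\omega>6\sqrt D\,p$, then for some distribution of $z$, some $n$ and $\delta$, and some fixed $f\in\cF$, inequality \eqref{eq:original} fails with probability greater than $\delta$.
\end{enumerate}
\end{restated}
\begin{proof}
1. We have $B\sqrt D+2E\le L/\sqrt2\le2L$ and $\omega/\sqrt2\le3\sqrt{2D}\,p$. So each term on the right of \eqref{eq:main} is at most the corresponding term of \eqref{eq:original}.

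2. Choose $f\in\cF$ and $s,t\in\cZ$ with $m:=\ell_f(s)-\ell_f(t)>6\sqrt D\,p$, and let $z$ be uniform on $\{s,t\}$. Then $\Delta\ell_f=\frac{m}{2n}\sum_{i=1}^n\epsilon_i$ with independent uniform signs $\epsilon_i$. Hence \eqref{eq:original} fails exactly when
\[
\frac1{\sqrt n}\sum_{i=1}^n\epsilon_i>\tau:=\frac{4LB\sqrt D\,p}{m}+\theta\sqrt{2\log(2/\delta)},
\qquad\text{where }\theta=\frac{6\sqrt D\,p}{m}<1.
\]
The threshold $\tau>0$ does not depend on $n$. By the central limit theorem, as $n\to\infty$ the probability of failure tends to
\[
\frac1{\sqrt{2\pi}}\int_\tau^\infty\mathrm{e}^{-r^2/2}\,\mathrm{d}r\ge\frac1{\sqrt{2\pi}}\,\mathrm{e}^{-(\tau+1)^2/2}.
\]
As $\delta\to0$, the right-hand side is $\delta^{\theta^2+o(1)}$, which exceeds $\delta$ for small $\delta$ because $\theta<1$. We fix such a $\delta$ and then take $n$ large enough.
\end{proof}

\end{document}
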